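# Inverse multi-objective linear programming with several points: how many objectives must be modified

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the least modification of the criteria matrix of a multi-objective linear program that makes $N$ given feasible points weakly efficient. The modification is measured by the sum of the $\ell_p$-norms of its rows. For $N=1$, Naghavi, Foroughi and Zarepisheh proved that it suffices to modify one objective. We determine the corresponding worst-case number for every $N\ge2$. Let $1/p+1/q=1$. The number is exactly $\binom{N+q-1}{q}$ if $q$ is an even integer, and it is unbounded otherwise. In the unbounded cases, for fixed $N$ and $p$, the number needed to come within a factor $1+\epsilon$ of the optimum has exact order $\epsilon^{-(N-1)/(N+2q-2)}$ if $1<p<\infty$, and $\epsilon^{-(N-1)/2}$ if $p=1$. We also reduce the one-point problem with norm bounds on the row changes to finitely many convex problems.

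**Keywords** Multi-objective linear programming · Inverse optimization · Weak efficiency · Row sparsity

## 1 Introduction

In multi-objective linear programming (MOLP), several linear criteria are minimized over a polyhedron. A feasible point is weakly efficient if no feasible point is strictly better in every criterion.

Inverse optimization adjusts the data of a model so that it explains observed decisions. Zhang and Liu [21] and Ahuja and Orlin [2] studied the least change of a cost vector that makes a given point optimal. With several criteria, Chan et al. [8] estimate the weights of fixed objectives. Roland et al. [18] modify the objectives of a combinatorial problem so that a given set of points becomes efficient, and Perini et al. [16] describe the criteria matrices that achieve this for integer programs.

Naghavi, Foroughi and Zarepisheh [15] treated inverse MOLP for one point, with the sum of the $\ell_p$-norms of the row changes as the cost. Their main theorem says that some optimal solution changes only one objective. This reduces the non-convex problem to one convex problem per objective. They also showed that the theorem fails when the changes are bounded.

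This paper extends their theorem to any number $N$ of points, with sharp bounds. Let $1/p+1/q=1$. Let $s_p(N,\epsilon)$ be the number of objectives that must be modified, in the worst case over instances of all sizes, to come within a factor $1+\epsilon$ of the optimal cost. The theorem of [15] gives $s_p(1,0)=1$. For fixed $N\ge2$ and $p$ we prove the following.

| Row norm | $s_p(N,0)$ | $s_p(N,\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| $q$ even, i.e. $p=2,\frac43,\frac65,\dots$ | $\binom{N+q-1}{q}$ | $\Theta(1)$ |
| other $1<p<\infty$ | $\infty$ | $\Theta(\epsilon^{-(N-1)/(N+2q-2)})$ |
| $p=1$ | $\infty$ | $\Theta(\epsilon^{-(N-1)/2})$ |
| $p=\infty$ | $\infty$ | $\Omega(\epsilon^{-(N-1)/N})$ and $O(\epsilon^{-(N-1)/2})$ |

The order remains undetermined only for $p=\infty$ and $N\ge3$. The two finite exact counts persist under norm bounds on the individual row changes, if rows that reach their bounds are not counted.

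Once the scalarization weights are fixed, the problem becomes a convex row-sparse problem, and we use several ideas from that area. For $p=2$, Shenouda et al. [19] give a bound of at most $N^2$ nonzero rows. The Carathéodory argument behind the count $N(N+1)/2$ is classical in optimal design [17], and its version for even $q$ is known from isometric embeddings [12]. Fampa and Lee [9] bound the loss from restricting the rows of a generalized inverse, for arbitrary row norms, by factors that grow with the rank.

The closest work on rates concerns zonoids and embeddings of $N$-dimensional subspaces of $L_q$ [5,11,13,20]. For $q$ not even, the optimal size of such an embedding has order $\epsilon^{-2(N-1)/(N+2q)}$, with the general upper bound due to Li [10]. Our exponent is strictly smaller for $1<q<\infty$. Our lower bound combines the Poisson kernel argument of [5,11] with a stability estimate for dual norms. Our upper bound follows the scheme of repeated random thinning in small groups of Matoušek [13] and Siegel [20]. Its new ingredient is a bound on the gradient error relative to a Hessian that may be arbitrarily ill-conditioned.

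Section 2 collects notation and known results. Section 3 reviews the problem with fixed weights. Section 4 proves the main theorems and gives algorithms and examples. Section 5 concludes.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$, and let $|\cdot|$ be the Euclidean norm. Throughout, $1\le p\le\infty$ and $1/p+1/q=1$. For a matrix $\Delta$ with rows $\delta_i$, put $\|\Delta\|=\sum_i\|\delta_i\|_p$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $N$ and $p$.

For $C\in\mathbb R^{k\times n}$ with rows $c_i$, consider

$$\min\{Cx\mid x\in S\},\qquad S=\{x\in\mathbb R^n\mid Ax\ge b\}.\tag{MOLP($C$)}$$

Its weakly efficient set is denoted by $S_{we}(C)$. For $\hat x\in S$, let $\hat K$ be the conic hull of the rows of $A$ that are active at $\hat x$, with $\hat K=\{0\}$ if there are none.

**Lemma 1** [15, Lemma 2] *We have $\hat x\in S_{we}(C)$ if and only if $wC\in\hat K$ for some nonzero $w\ge0$.*

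In the rest of this section, $N\ge2$. The next result is the $\epsilon$-kernel theorem applied to the points $\pm w_i$.

**Lemma 2** [1] *For $w_1,\dots,w_k\in\mathbb R^N$ and $0<\epsilon\le1$, there is $T\subseteq[k]$ with $|T|\lesssim\epsilon^{-(N-1)/2}$ such that $\max_{i\in[k]}|\lambda\cdot w_i|\le(1+\epsilon)\max_{i\in T}|\lambda\cdot w_i|$ for all $\lambda$.*

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^N$, and let $\nabla_{\rm tan}$ be the tangential gradient. Let $Z_m(x,y)$ be the reproducing kernel in $L_2(\sigma)$ of the spherical harmonics of degree $m$, so that $Z_m(x,-y)=(-1)^mZ_m(x,y)$. A Lipschitz function $g$ with harmonic components $g_m$ satisfies

$$\int|\nabla_{\rm tan}g|^2d\sigma=\sum_m m(m+N-2)\|g_m\|_{L_2}^2.$$

**Lemma 3** [11, Sect. 2] *For unit vectors $x,y$ and $0\le\theta<1$,*

$$\sum_{m\ge0}\theta^mZ_m(x,y)=\frac{1-\theta^2}{|x-\theta y|^N}.$$

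*If $1\le q<\infty$ is not an even integer, then $|x\cdot y|^q=\sum_{m\text{ even}}\beta_mZ_m(x,y)$ in $L_2(\sigma)$, where $|\beta_m|\asymp m^{-q-N/2}$ for even $m\ge2$.*

The *complexity* of a semialgebraic set is a bound on the number and degrees of the polynomials describing it. The complexity of a map is that of its graph. We need the Yomdin–Gromov algebraic lemma.

**Lemma 4** [4,6] *Let $Y\subseteq[-1,1]^D$ be a compact semialgebraic set of dimension at most $d$, and let $d,r\ge1$. Then $Y$ is covered by the images of $O(1)$ semialgebraic $C^r$ maps $\psi:(0,1)^d\to Y$ of complexity $O(1)$, whose derivatives up to order $r$ are $O(1)$. The constants depend only on $D,d,r$ and the complexity of $Y$.*

We may assume that each $\psi$ maps all of $\mathbb R^d$ into $Y$, with bounds of the same kind, and that the sets $\psi([0,1]^d)$ cover $Y$. To see this, apply the lemma with $r+1$ and extend $\psi$ to the closed cube. Then substitute $4t^2/(1+t^2)^2$ for each variable. This function has bounded derivatives and maps both $[0,1]$ and $\mathbb R$ onto $[0,1]$.

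A set *splits* a group of points if it contains some of them but not all.

**Lemma 5** *Let $u:[0,1]^d\to\mathbb R^N$ be semialgebraic, and let $g$ be a power of two. Any list of $\nu$ points $(z_i,u(z_i))$ contains $\lfloor\nu/g\rfloor$ disjoint groups of size $g$ such that each halfspace splits $O(\nu^{1-1/d})$ groups. The constant depends only on $d,N,g$ and the complexity of $u$.*

*Proof* If $d=1$, form groups that are consecutive in $z$. A halfspace pulls back to a union of $O(1)$ intervals, which proves the claim.

If $d\ge2$, any $t$ halfspaces divide the graph of $u$ into $O(t^d)$ membership classes [3]. For a set system with this property, [14, Theorem 5.17] gives a matching that misses at most one point and in which each set splits $O(\nu^{1-1/d})$ pairs. Choose one representative per pair, match the representatives, and continue for $\log_2g$ rounds in total. A halfspace that splits a resulting group splits one of the matched pairs inside it. □

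## 3 The inverse problem with fixed weights

Let $W\in\mathbb R^{N\times k}$ have columns $w_i$, and let $R\in\mathbb R^{N\times n}$ have columns $r_l$. For $T\subseteq[k]$, define

$$\operatorname{val}(T)=\min\{\|\Delta\|\mid W\Delta=R,\ \delta_i=0\text{ for }i\notin T\},\tag{1}$$

with value $\infty$ if the problem is infeasible. This value is unchanged if we replace each $w_i$ by $\pm Bw_i$ and $R$ by $BR$, where $B$ is invertible and the signs are arbitrary.

For $\Lambda\in\mathbb R^{N\times n}$ with columns $\lambda_l$, write $w_i\Lambda=(w_i\cdot\lambda_l)_{l\in[n]}$ and $\langle\Lambda,R\rangle=\sum_l\lambda_l\cdot r_l$. Minimum-norm duality gives

$$\operatorname{val}(T)=\sup\{\langle\Lambda,R\rangle\mid\|w_i\Lambda\|_q\le1\text{ for }i\in T\},\tag{2}$$

and the supremum is attained when it is finite. For $1<q<\infty$, put $\phi(t)=\operatorname{sgn}(t)|t|^{q-1}$, applied to vectors componentwise.

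**Lemma 6** *Let $\Delta$ and $\Lambda$ be optimal in (1) and (2), and let $\delta_i\ne0$. Then $\|w_i\Lambda\|_q=1$ and $(w_i\Lambda)\cdot\delta_i=\|\delta_i\|_p$. If $1<p<\infty$, then also $\delta_i=\|\delta_i\|_p\,\phi(w_i\Lambda)$.*

*Proof* We have $\|\Delta\|=\langle\Lambda,R\rangle=\sum_i(w_i\Lambda)\cdot\delta_i\le\sum_i\|w_i\Lambda\|_q\|\delta_i\|_p\le\|\Delta\|$. So equality holds term by term. The last assertion is the equality case of Hölder's inequality. □

## 4 Inverse multi-objective linear programming with several points

We first formulate the problem and treat optimal solutions. We then prove the lower and upper bounds for nearly optimal solutions, and finish with algorithms and examples.

### 4.1 Problem formulation and characteristics

Let $\hat X=\{\hat x_1,\dots,\hat x_N\}\subseteq S$, with active cones $\hat K_1,\dots,\hat K_N$. The inverse problem is

$$\rho^*=\min\{\|\hat C-C\|\mid\hat X\subseteq S_{we}(\hat C)\}.\tag{IMOLP($C,\hat X$)}$$

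Put $\Delta=\hat C-C$. By Lemma 1, $\hat C$ is feasible exactly when there is a nonnegative $W\in\mathbb R^{N\times k}$ with nonzero rows $w^j$ such that

$$w^j(C+\Delta)\in\hat K_j,\qquad j\in[N].\tag{3}$$

The rows $w^j$ can be scaled to lie in the unit simplex, so the feasible set is closed. It contains $\hat C=0$, and hence the minimum is attained.

**Definition 1** For $\epsilon\ge0$, let $s_p(N,\epsilon)$ be the least $s$ such that every instance with $N$ points has a feasible $\hat C$ that differs from $C$ in at most $s$ rows and satisfies $\|\hat C-C\|\le(1+\epsilon)\rho^*$. If there is no such $s$, put $s_p(N,\epsilon)=\infty$.

The weights in (3) are variables, and changing them might save rows. The next lemma shows that this freedom does not help in the worst case.

**Lemma 7** *Fix $N$, $s$ and $\epsilon\ge0$.*

*(i) Suppose that every pair $(W,R)$ with $\operatorname{val}([k])<\infty$ has a set $T$ with $|T|\le s$ and $\operatorname{val}(T)\le(1+\epsilon)\operatorname{val}([k])$. Then $s_p(N,\epsilon)\le s$.*

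*(ii) Suppose that some pair $(W,R)$, whose columns $w_i$ are nonzero and span $\mathbb R^N$, has no such set. Then $s_p(N,\epsilon)>s$.*

*Proof* (i) Take an optimal $\Delta$ with weights $W$, and put $R=W\Delta$. Then $\operatorname{val}([k])\le\rho^*$, and every $\Delta'$ with $W\Delta'=R$ satisfies (3).

(ii) After sign changes, some linear form is positive on all $w_i$. Taking $N$ independent forms close to it as coordinates, we may assume $W\ge0$. For $M>(1+\epsilon)\operatorname{val}([k])$, define an instance with $k+n$ variables by

$$C=(MI_k\ \ 0),\qquad A=(MW\ \ R),\qquad b=0.\tag{4}$$

Since $A$ has rank $N$, there is a feasible point $\hat x_j$ at which only the $j$-th constraint is active. Then $\hat K_j$ is the ray spanned by the $j$-th row of $A$. If $W\Delta=R$, then $(MI_k\ \ \Delta)$ is feasible. Hence $\rho^*\le\operatorname{val}([k])$.

Let $\hat C=(MI_k+E\ \ F)$ be feasible with cost $\rho\le(1+\epsilon)\rho^*$, and let $T$ be its set of modified rows. For every matrix $X$ with $k$ rows,

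$$\|EX\|\le\sum_i\max_l|E_{il}|\,\|X\|\le\rho\|X\|.$$

As $\rho<M$, the matrix $MI_k+E$ is invertible. So the vectors on the left of (3) are nonzero, and rescaling the weights gives a matrix $V$ with $V\hat C=A$.

Put $X=M(MI_k+E)^{-1}F$. Then $WX=VF=R$ and $X=F-EX/M$. The second identity shows that the rows of $X$ outside $T$ vanish, and that

$$\operatorname{val}(T)\le\|X\|\le\frac{\rho}{1-\rho/M}.\tag{5}$$

Since $\rho\le(1+\epsilon)\operatorname{val}([k])$, for large $M$ the right side is smaller than $\min_{|T'|\le s}\operatorname{val}(T')$. Thus $|T|>s$. □

The following theorem contains the one-row theorem of [15] as the case $N=1$ without bounds.

**Theorem 1** *Let $D=1$ if $N=1$ and $1\le p\le\infty$, and let $D=\binom{N+q-1}{q}$ if $q$ is an even integer. In either case the following hold.*

*(i) Add to IMOLP$(C,\hat X)$ the bounds $\|\delta_i\|_p\le\tau_i$, where $\tau_i\in[0,\infty]$. If the problem remains feasible, it has an optimal solution in which at most $D$ rows satisfy $0<\|\delta_i\|_p<\tau_i$.*

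*(ii) $s_p(N,0)=D$.*

*Proof* (i) Choose an optimal solution for which $T=\{i\mid0<\|\delta_i\|_p<\tau_i\}$ is smallest, and suppose that $|T|>D$. Fix weights $W$ satisfying (3). Put $t_i=\|\delta_i\|_p$ and $R=\sum_{i\in T}w_i\delta_i$, where $w_i\delta_i$ is an $N\times n$ outer product. The bounds on $T$ are inactive, so $(\delta_i)_{i\in T}$ is a local, hence global, minimizer of (1). Let $\Lambda$ be optimal in (2).

We claim that the matrices $w_i\delta_i$, $i\in T$, may be assumed to span a space of dimension at most $D$.

- If $q$ is even, Lemma 6 gives $w_i\delta_i=t_i\,w_i\phi(w_i\Lambda)$. The entries of $w\,\phi(w\Lambda)$ are homogeneous polynomials of degree $q$ in $w$, and there are $D$ monomials of that degree.
- If $N=1$, Lemma 6 shows that all $w_i$, $i\in T$, equal one number $w>0$. Optimality then gives $\sum_{i\in T}t_i=\|R\|_p/w$. So we may replace each $\delta_i$, $i\in T$, by $t_iR/\|R\|_p$, which changes neither its norm nor $R$.

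Hence $\sum_{i\in T}\alpha_iw_i\delta_i=0$ for some $\alpha\ne0$. Pairing with $\Lambda$ gives $\sum_{i\in T}\alpha_it_i=0$, so some $\alpha_i$ is negative. Replace $\delta_i$ by $(1+\theta\alpha_i)\delta_i$ on $T$, and increase $\theta$ from zero until a row vanishes or reaches its bound. Both (3) and the cost are preserved, while $T$ shrinks. This is a contradiction.

(ii) Part (i) with all $\tau_i=\infty$ gives the upper bound. For $N=1$, Lemma 7(ii) with $W=R=(1)$ and $s=0$ gives the lower bound.

Let $q$ be even. The $q$-th powers of linear forms span the homogeneous polynomials of degree $q$. So there are $\lambda_1,\dots,\lambda_D$ and $w_1,\dots,w_D$ in $\mathbb R^N$ for which the matrix $\big((w_i\cdot\lambda_l)^q\big)$ is nonsingular. No nonzero form of degree $q$ vanishes at all the $w_i$, so they span $\mathbb R^N$.

Scale the $w_i$ so that $\|w_i\Lambda\|_q=1$, and put $R=\sum_iw_i\phi(w_i\Lambda)$. The rows $\delta_i=\phi(w_i\Lambda)$ have total cost $D=\langle\Lambda,R\rangle$, so they and $\Lambda$ are optimal for $T=[D]$. By Lemma 6, every optimal solution has rows $t_i\phi(w_i\Lambda)$. Computing $\lambda_l\cdot r_l$ from both solutions gives

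$$\sum_i(t_i-1)(w_i\cdot\lambda_l)^q=0,\qquad l\in[D].$$

Thus all $t_i=1$, and $\operatorname{val}(T)>\operatorname{val}([D])$ for every proper subset $T$. Lemma 7(ii) completes the proof. □

### 4.2 Lower bounds for the other norms

For all remaining norms, two points already force arbitrarily many objectives to change. The proof uses the following stability estimate. Inequality (6) in its proof is a case of Carlier's Fenchel–Young inequality with remainder [7].

**Lemma 8** *Let $f$ be a norm on $\mathbb R^N$, $N\ge2$, with dual norm $f^\circ$. Suppose that $\int f\,d\sigma\le1$ and $\int f^\circ d\sigma\le3$. Then $f\asymp1$ on the unit sphere, and*

$$\int|\nabla_{\rm tan}f|^2d\sigma\lesssim\int f^\circ d\sigma-1.$$

*Proof* If $f$ attains its maximum on the sphere at $x_0$, then $f(x)\ge f(x_0)|x\cdot x_0|$. So the maximum of any norm on the sphere is at most a constant times its mean. Since $ff^\circ\ge1$ on the sphere, both norms are $\asymp1$ there.

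Put $F=f^2/2$, whose convex conjugate is $F^*=(f^\circ)^2/2$. Let $\Gamma(z)=F(z)+F^*(z)-|z|^2\ge0$. On the sphere, $2\Gamma\le(f+f^\circ)^2-4\lesssim f+f^\circ-2$. Hence $\int\Gamma\,d\sigma\lesssim\int f^\circ d\sigma-1$.

At a point $x$ where $F$ is differentiable, put $y=\nabla F(x)$ and $z=(x+y)/2$. Add the inequalities $F(z)\ge F(x)+y\cdot(z-x)$ and $F^*(z)\ge F^*(y)+x\cdot(z-y)$, and use $F(x)+F^*(y)=x\cdot y$. This gives

$$\Gamma(z)\ge|x-y|^2/4.\tag{6}$$

By monotonicity of $\nabla F$, the map $x\mapsto z$ has a $2$-Lipschitz inverse. Also $|z|\lesssim|x|$. Therefore, by homogeneity,

$$\int|x-\nabla F(x)|^2d\sigma\lesssim\int_{|x|\le1}\Gamma(z(x))\,dx\le2^N\int_{|z|\le O(1)}\Gamma(z)\,dz\lesssim\int\Gamma\,d\sigma.$$

The tangential part of $\nabla F(x)-x$ is $f\,\nabla_{\rm tan}f$, and the lemma follows. □

For $N\ge2$ and $q<\infty$, write

$$\gamma=\frac{N+2q-2}{N-1}.$$

**Theorem 2** *Let $N\ge2$ and $0<\epsilon\le1$.*

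*(i) If $1<p\le\infty$ and $q$ is not an even integer, then $s_p(N,\epsilon)\gtrsim\epsilon^{-1/\gamma}$.*

*(ii) $s_1(N,\epsilon)\gtrsim\epsilon^{-(N-1)/2}$.*

*In both cases $s_p(N,0)=\infty$.*

*Proof* (i) Fix $s\ge1$. Let $x_1,x_2,\dots$ be equidistributed on the sphere, and let $\kappa^q=\int|x\cdot x_1|^qd\sigma(x)$. Take

$$k=n,\qquad w_i=x_i/\kappa,\qquad r_l=n^{-1/p}x_l,$$

and let $n\to\infty$. Averages over $x_1,\dots,x_n$ converge to $\sigma$-integrals, uniformly on bounded equicontinuous families. For large $n$, both $W$ and $R$ have rank $N$.

Write dual variables as $\lambda_l=n^{-1/q}y_l$. Averaging the constraints of (2) over all $i\in[k]$ gives $\frac1n\sum_l|y_l|^q\le1+o(1)$. Since $\langle\Lambda,R\rangle=\frac1n\sum_lx_l\cdot y_l$, we obtain

$$\operatorname{val}([k])\le1+o(1).\tag{7}$$

Now let $|T|\le s$, and suppose that $\rho=\operatorname{val}(T)\le2$. Take an optimal $\Delta$ and put

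$$t_i=\|\delta_i\|_p/\rho,\qquad f(y)=\Big(\sum_{i\in T}t_i|w_i\cdot y|^q\Big)^{1/q}.$$

This is a norm because $R$ has rank $N$. Moreover $\int f\,d\sigma\le(\int f^qd\sigma)^{1/q}=1$. Choose $y_l$ with $f(y_l)=1$ and $x_l\cdot y_l=f^\circ(x_l)$. For the corresponding $\Lambda$,

$$\frac1n\sum_lf^\circ(x_l)=\langle\Lambda,R\rangle\le\rho\sum_it_i\|w_i\Lambda\|_q\le\rho\Big(\sum_it_i\|w_i\Lambda\|_q^q\Big)^{1/q}=\rho.$$

Norms with mean one form a bounded equicontinuous family on the sphere. Hence $\int f^\circ d\sigma\le\rho+o(1)$, uniformly in $T$. Put $Y_m=\sum_it_iZ_m(\cdot,x_i)$. Lemmas 8 and 3 give

$$\rho-1+o(1)\gtrsim\int|\nabla_{\rm tan}(f^q)|^2d\sigma\gtrsim\sum_{m\ge2\text{ even}}m^{-(N+2q-2)}\|Y_m\|_{L_2}^2.\tag{8}$$

We estimate the last sum as in [5,11]. Let $1-\theta=(4s)^{-1/(N-1)}$. By Lemma 3, the kernel $\sum_{m\text{ even}}\theta^mZ_m$ is positive, and it is at least $\frac12(1-\theta)^{1-N}=2s$ on the diagonal. Thus

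$$\sum_{m\text{ even}}\theta^m\|Y_m\|_{L_2}^2=\sum_{i,j\in T}t_it_j\sum_{m\text{ even}}\theta^mZ_m(x_i,x_j)\ge2s\sum_{i\in T}t_i^2\ge2.$$

The term $m=0$ equals $1$. For $m\ge2$ we have $\theta^m\le e^{-m(1-\theta)}\lesssim(m(1-\theta))^{-(N+2q-2)}$. So the sum in (8) is $\gtrsim(1-\theta)^{N+2q-2}\asymp s^{-\gamma}$.

Together with (7), this shows that for large $n$,

$$\operatorname{val}(T)>(1+cs^{-\gamma})\operatorname{val}([k])\qquad\text{whenever }|T|\le s,$$

where $0<c<1$ depends only on $N$ and $p$. Sets with $\operatorname{val}(T)>2$ satisfy this by (7) alone. Now apply Lemma 7(ii).

(ii) Let $s\ge N$ and $k=n=2s$. By a volume packing argument, there are unit vectors $w_1,\dots,w_k$ spanning $\mathbb R^N$ with $|w_i\cdot w_l|\le1-\eta$ for $i\ne l$, where $\eta\asymp s^{-2/(N-1)}$ and $\eta<1$. Take $R=W$. Then $\Delta=I_k$ shows that $\operatorname{val}([k])\le k$.

If $|T|\le s$, put $\lambda_l=w_l$ for $l\in T$ and $\lambda_l=w_l/(1-\eta)$ otherwise. This is feasible in (2) with $q=\infty$, so $\operatorname{val}(T)>(1+\eta/2)k$. Apply Lemma 7(ii) again.

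The last assertion follows from $s_p(N,0)\ge s_p(N,\epsilon)$. □

### 4.3 Upper bounds for nearly optimal solutions

We now show that Theorem 2 is sharp for $p<\infty$. The plan is to remove a fixed fraction of the modified rows at a time. The next lemma supplies the random choice of rows.

Let $N\ge2$ and $1<q<\infty$. Put $d=N-1$ and $J=\lceil q-2\rceil$. Thus $J\ge0$ and $q-2\le J<q-1$. We use the convention $0^0=1$.

**Lemma 9** *Let $u_1,\dots,u_k\in\mathbb R^N$ be unit vectors, and let $\mu_i>0$ satisfy $\sum_i\mu_i|\lambda\cdot u_i|^q\asymp|\lambda|^q$ for all $\lambda$. Let $t_1,\dots,t_k$ be real numbers, and put*

$$H_\lambda(v)=\sum_i\mu_i|\lambda\cdot u_i|^J(v\cdot u_i)^2.$$

*If $k$ exceeds a suitable constant, there are random numbers $\eta_i\in[0,2]$ with the following properties, for all unit vectors $\lambda$ and all $v\in\mathbb R^N$.*

*(a) Always $\sum_i\eta_it_i=\sum_it_i$. With probability at least $1/2$, the number of $i$ with $\eta_i=0$ is $\gtrsim k$.*

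*(b) Always $\sum_i\eta_i\mu_i|\lambda\cdot u_i|^J(v\cdot u_i)^2\ge H_\lambda(v)/2$.*

*(c) The vector $e(\lambda)=\sum_i(\eta_i-1)\mu_i\phi(\lambda\cdot u_i)u_i$ satisfies $\mathbb E\,(e(\lambda)\cdot v)^2\lesssim k^{-\gamma}H_\lambda(v)$.*

*Proof* **Step 1: a chart.** Averaging the hypothesis over unit vectors $\lambda$ gives $\sum_i\mu_i\asymp1$. On polynomials of degree at most $J+2$, consider the seminorm $\|P\|_\mu=\sum_i\mu_i|P(u_i)|$. Let $V$ be the set of unit vectors at which all polynomials of seminorm zero vanish. It contains every $u_i$.

Take an Auerbach basis of the quotient normed space, represented by polynomials $P_1,\dots,P_D$, where $D=O(1)$. Thus $\|P_j\|_\mu=1$, and each $P$ of degree at most $J+2$ agrees on $V$ with a combination of the $P_j$ whose coefficients are at most $\|P\|_\mu$ in absolute value. Put $\varrho=(1+\sum_jP_j^2)^{1/2}$. Since $\sum_i\mu_i\varrho(u_i)\lesssim1$, at least half of the indices satisfy

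$$\mu_i\varrho(u_i)\lesssim1/k.\tag{9}$$

The set

$$Y=\{(u,P_1(u)/\varrho(u),\dots,P_D(u)/\varrho(u))\mid u\in V\}\subseteq[-1,1]^{N+D}$$

is compact and semialgebraic, of dimension at most $d$ and complexity $O(1)$. Apply Lemma 4 and the remark after it with $r=J+2$. One chart $\psi:\mathbb R^d\to Y$ covers a set $I$ of $\gtrsim k$ indices satisfying (9).

Let $u(z)$ denote the first $N$ coordinates of $\psi(z)$. For $i\in I$, choose $z_i\in[0,1]^d$ with $u(z_i)=u_i$. For $\deg P\le J+2$, the function

$$\tilde P(z)=P(u(z))/\varrho(u(z))$$

is a combination of the coordinates of $\psi$. So $\tilde P$ and its derivatives up to order $J$ are $O(\|P\|_\mu)$ on $\mathbb R^d$.

**Step 2: groups and multipliers.** Put $m=\lceil2q\rceil$. Fix a power of two $g$ larger than one plus the dimension of the space of polynomials of degree at most $m$ on $\mathbb R^N$. Apply Lemma 5 to the points $(z_i,u_i)$, $i\in I$. This gives $\gtrsim k$ groups of size $g$.

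Integrate the number of split groups over the halfspaces that bound one coordinate of $z$. It follows that the diameters of the sets $\{z_i\mid i\in G\}$ sum to $O(k^{1-1/d})$. So half of the groups $G$ have diameter at most $h$, where $h\asymp k^{-1/d}$ and $h\le1$.

Keep $\lfloor ck\rfloor$ of these groups, for a small constant $c>0$. By (9), $\mu_i|P(u_i)|\lesssim\|P\|_\mu/k$ for $i\in I$ and $\deg P\le J+2$. So, if $c$ is small enough, the kept groups carry at most half of $\|P\|_\mu$ for every such $P$.

By the choice of $g$, each kept group $G$ has numbers $(\alpha_i)_{i\in G}$ with $\max_{i\in G}|\alpha_i|=1$ and

$$\sum_{i\in G}\alpha_it_i=0,\qquad\sum_{i\in G}\alpha_i\mu_iQ(u_i)=0\quad\text{whenever }\deg Q\le m.\tag{10}$$

Take independent uniform signs $\xi_G$. Put $\eta_i=1+\xi_G\alpha_i$ for $i\in G$, and $\eta_i=1$ outside the kept groups. Each group independently contains a zero $\eta_i$ with probability at least $1/2$. Together with (10), this proves (a). For

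$$P(u)=(\lambda\cdot u)^J(v\cdot u)^2$$

we have $\|P\|_\mu=H_\lambda(v)$, which proves (b). Keep this $P$ for the rest of the proof, and write $H=H_\lambda(v)$.

**Step 3: the error of one group.** Put $L(z)=\lambda\cdot u(z)$ and

$$e_G=\sum_{i\in G}\alpha_i\mu_i\phi(L(z_i))(v\cdot u_i).$$

Then $\mathbb E(e(\lambda)\cdot v)^2=\sum_Ge_G^2$. Let $x=x_G=\max_{i\in G}|L(z_i)|$, and define $\theta=\theta_G\le2$ by $\theta x=\max_{i,j\in G}|L(z_i)-L(z_j)|$. If $L$ is constant on the group, then $e_G=0$ by (10). So assume $x,\theta>0$.

We claim that

$$|e_G|\lesssim\theta^m\max_{i\in G}\mu_i|L(z_i)|^{q-1}|v\cdot u_i|.$$

This is immediate if $\theta>1/2$. Otherwise all $L(z_i)$, $i\in G$, have the same sign and have absolute value in $[x/2,x]$. Expand $\phi$ to degree $m-1$ about one of these values. The polynomial part cancels by (10), and the remainder is $O(\theta^m|L(z_i)|^{q-1})$. This proves the claim.

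Put $a=2q-2-J$, so that $a>q-1>0$. Squaring the claim and using (9) and $\varrho\ge1$, we get

$$e_G^2\lesssim k^{-2}\theta^{2m}x^a\max_{i\in G}|\tilde P(z_i)|.\tag{11}$$

Let $K\asymp1$ bound the second derivatives of $L$ in unit directions. We distinguish two cases.

*Case 1: $x\le8K(h/\theta)^2$.* Then $\theta^2\lesssim\min(1,h^2/x)$. Since $|\tilde P|\lesssim H$ and $m-\frac12\ge a+1$, (11) gives

$$e_G^2\lesssim k^{-2}H\,\theta\,x^a\min(1,h^2/x)^{a+1}.$$

*Case 2: $x>8K(h/\theta)^2$.* We show that $L$ has a zero near the group. Restrict $L$ to the line through two points of the group whose values differ by $\theta x$, parametrized by arc length. At some point $z_0$ between them, $|L'(z_0)|\ge\theta x/h$. Comparison with linear interpolation gives $|L(z_0)|\le x+Kh^2\le2x$.

At distance $4h/\theta$ on either side of $z_0$, the linear Taylor term has size at least $4x$, while the remainder is at most $8K(h/\theta)^2<x$. So $L$ changes sign. It therefore has a zero $z^*$ within $6h/\theta$ of every $z_i$, $i\in G$.

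The function $\tilde P$ is $L^J$ times a continuous function. So its derivatives of order less than $J$ vanish at $z^*$, and Step 1 gives $|\tilde P(z_i)|\lesssim H(h/\theta)^J$. Also $\theta\lesssim\min(1,h/x)$, because $|\nabla L|\lesssim1$. Since $2m-1-J\ge a+1$, (11) gives

$$e_G^2\lesssim k^{-2}H\,\theta\,h^Jx^a\min(1,h/x)^{a+1}.$$

**Step 4: summation.** For $y>0$, consider the groups with $y/2<x_G\le y$. The sum of $\theta_Gx_G$ over them is the integral, over $t\in[-y,y]$, of the number of these groups split by $\{\lambda\cdot u\le t\}$. By Lemma 5, the sum of their $\theta_G$ is therefore $O(k^{1-1/d})$. Summing over $y\in\{2^j\mid j\in\mathbb Z\}$ gives

$$\begin{aligned}\sum_Ge_G^2&\lesssim k^{-1-1/d}H\sum_y\Big(y^a\min(1,h^2/y)^{a+1}+h^Jy^a\min(1,h/y)^{a+1}\Big)\\&\lesssim k^{-1-1/d}H\,(h^{2a}+h^{J+a}).\end{aligned}$$

Here $2a\ge2q-2=J+a$. So the last expression is $\lesssim k^{-1-(2q-1)/d}H=k^{-\gamma}H$, which proves (c). □

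**Theorem 3** *Let $N\ge2$ and $0<\epsilon\le1$.*

*(i) If $1\le p\le\infty$, then $s_p(N,\epsilon)\lesssim\epsilon^{-(N-1)/2}$.*

*(ii) If $1<p<\infty$, then $s_p(N,\epsilon)\lesssim\epsilon^{-(N-1)/(N+2q-2)}$.*

*Proof* By Lemma 7(i), it suffices to work with Problem (1).

(i) We use the dual scaling argument of [9, Theorem 3]. Take $T$ from Lemma 2. Note that $\|w_i\Lambda\|_q=\max_{\|y\|_p\le1}|w_i\cdot\Lambda y|$. So if $\Lambda$ is feasible in (2) for $T$, then $\Lambda/(1+\epsilon)$ is feasible for $[k]$. Hence $\operatorname{val}(T)\le(1+\epsilon)\operatorname{val}([k])$.

(ii) We first prove a reduction step. Suppose that an optimal solution for $T=[k]$ has no zero row, and that $k$ exceeds a suitable constant. We claim that there is $T'\subseteq[k]$ with

$$|T'|\le(1-c)k,\qquad\operatorname{val}(T')\le(1+O(k^{-\gamma}))\operatorname{val}([k]),\tag{12}$$

where $c>0$ is a constant.

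If the $w_i$ span a line, a single row with largest $|w_i|$ is optimal. If they span a proper subspace of dimension at least two, we work in that subspace, where $\gamma$ is larger. So assume that they span $\mathbb R^N$.

Scale $R$ so that $\operatorname{val}([k])=1$. Put $t_i=\|\delta_i\|_p$, and let $\Lambda$ be optimal in (2). By Lemma 6,

$$\sum_it_i=1,\qquad\|w_i\Lambda\|_q=1,\qquad r_l=\sum_it_i\phi(\lambda_l\cdot w_i)w_i.$$

By John's ellipsoid theorem, after a linear change of coordinates we have $\sum_it_i|\lambda\cdot w_i|^q\asymp|\lambda|^q$ for all $\lambda$. In particular, $\sum_l|\lambda_l|^q\lesssim1$. Apply Lemma 9 with $u_i=w_i/|w_i|$ and $\mu_i=t_i|w_i|^q$. Put

$$T'=\{i\mid\eta_i>0\},\qquad F(\lambda)=\frac1q\sum_i\eta_i\mu_i|\lambda\cdot u_i|^q.$$

Then $\nabla F(\lambda_l)=r_l+e(\lambda_l)$. By (a), $\sum_lF(\lambda_l)=1/q$, and $\sum_lF(\lambda_l')\le1/q$ for every $\Lambda'$ that is feasible in (2) for $T'$. Define

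$$B(\lambda,v)=F(\lambda+v)-F(\lambda)-\nabla F(\lambda)\cdot v,\qquad\Phi(\lambda)=\sup_v\{-e(\lambda)\cdot v-B(\lambda,v)\}.$$

The function $\Phi$ is nonnegative and positively homogeneous of degree $q$, with $\Phi(0)=0$. Taking $v=\lambda_l'-\lambda_l$ gives

$$r_l\cdot(\lambda_l'-\lambda_l)\le F(\lambda_l')-F(\lambda_l)+\Phi(\lambda_l).$$

Summing over $l$ and using (2), we obtain

$$\operatorname{val}(T')\le1+\sum_l\Phi(\lambda_l).\tag{13}$$

Let $|\lambda|=1$. We use the standard scalar inequality

$$\tfrac1q|x+y|^q-\tfrac1q|x|^q-\phi(x)y\gtrsim(|x|+|y|)^{q-2}y^2.$$

If $q\ge2$, then $|\lambda\cdot u_i|^{q-2}\ge|\lambda\cdot u_i|^J$. So (b) gives $B(\lambda,v)\gtrsim H_\lambda(v)$.

If $q<2$, then $J=0$, and (b) gives $B(\lambda,v)\gtrsim(1+|v|)^{q-2}H_\lambda(v)$. In this case $H_\lambda(v)\gtrsim|v|^2$ by Hölder's inequality, and $|e(\lambda)|\lesssim1$. Since $q>1$, the supremum defining $\Phi$ can be restricted to $|v|\lesssim1$, where again $B(\lambda,v)\gtrsim H_\lambda(v)$.

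In both cases, for a constant $c'>0$,

$$\Phi(\lambda)\le\sup_v\{-e(\lambda)\cdot v-c'H_\lambda(v)\}.$$

By (c), $e(\lambda)$ is orthogonal to the kernel of the quadratic form $H_\lambda$. Let $(v_j)$ be an $H_\lambda$-orthonormal basis of a complement of that kernel. Then $\Phi(\lambda)\lesssim\sum_j(e(\lambda)\cdot v_j)^2$, and (c) gives $\mathbb E\,\Phi(\lambda)\lesssim k^{-\gamma}$. By homogeneity,

$$\mathbb E\sum_l\Phi(\lambda_l)\lesssim k^{-\gamma}\sum_l|\lambda_l|^q\lesssim k^{-\gamma}.$$

By Markov's inequality, the sum in (13) is $O(k^{-\gamma})$ with probability at least $3/4$. Together with (a), this proves (12).

Now fix $s$ above the constant required for (12). Repeatedly pass to the support of an optimal solution and apply (12), until at most $s$ rows remain. The sizes $k_j>s$ at which (12) is applied decrease at least geometrically. So the total loss factor is $\prod_j(1+O(k_j^{-\gamma}))=1+O(s^{-\gamma})$. A suitable $s\asymp\epsilon^{-1/\gamma}$ completes the proof. □

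Theorems 1–3 establish all entries of the table in Sect. 1.

### 4.4 Algorithms and numerical examples

First consider one point $\hat x$ with bounds $\|\delta_i\|_p\le\tau_i$. For $U\subseteq\{i\mid\tau_i<\infty\}$ and $j\in[k]\setminus U$, define the following convex problem in the variables $w$ and $y_i$:

$$\begin{aligned}\min\ &\sum_{i\in U}\tau_i+\|y_j\|_p\\ \text{s.t. }&wC+\sum_{i\in U\cup\{j\}}y_i\in\hat K,\qquad w\ge0,\quad w_j=1,\\&\|y_i\|_p\le\tau_iw_i,\qquad i\in U\cup\{j\}.\end{aligned}\tag{Q$_{U,j}$}$$

If $\nu$ bounds are finite, there are at most $k2^\nu$ such problems. For $\nu=0$ they are the $k$ problems of [15].

**Corollary 1** *Let $N=1$ and $\hat x\notin S_{we}(C)$. The optimal value of the bounded inverse problem is the least optimal value of the problems $Q_{U,j}$, where infeasible problems have value $\infty$.*

*Proof* Given a feasible point of $Q_{U,j}$, put $\delta_i=y_i/w_i$ for $i\in U\cup\{j\}$ with $w_i>0$, and $\delta_i=0$ otherwise. This modification is feasible and costs at most the objective value.

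Conversely, take the solution from Theorem 1(i) and its weight vector $w$. Every modified row has positive weight, since otherwise it could be reset. Let $j$ be the modified row that is below its bound, or any modified row if there is none. Let $U$ consist of the other modified rows. Scale $w$ so that $w_j=1$, and put $y_i=w_i\delta_i$. This is feasible for $Q_{U,j}$ with the same cost. □

For several points without bounds, the theorems allow a grid search over the weights of the modified rows alone. Its output is in general only approximately feasible. Choose an integer $g\ge1$, and an integer $s$ with $\min\{k,s_p(N,\epsilon)\}\le s\le k$.

**Step 1:** List all $T\subseteq[k]$ with $|T|=s$. For each, list all $\bar W\in\{0,\frac1g,\dots,1\}^{N\times T}$ whose row maxima $\kappa_j$ lie in $\{0,1\}$.

**Step 2:** For each pair $(T,\bar W)$, minimize $\|\Delta\|$ over $\Delta$ supported on $T$ and $W\ge0$, subject to the following constraints for all $j\in[N]$:

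$$w^jC+\sum_{i\in T}\bar w_{ji}\delta_i\in\hat K_j,\qquad\sum_{i\in[k]}w_{ji}\ge1,\qquad\bar w_{ji}\le w_{ji}\le\min\{\bar w_{ji}+\tfrac1g,\kappa_j\}\quad(i\in T).$$

**Step 3:** Return $\hat C=C+\Delta$ for the cheapest solution found.

**Corollary 2** *The algorithm solves at most $k^s(g+1)^{Ns}$ convex problems, and $\|\hat C-C\|\le(1+\epsilon)\rho^*$. Each $\hat x_j$ is weakly efficient for some matrix, depending on $j$, within distance $\|\hat C-C\|/g$ of $\hat C$.*

*Proof* Take a feasible modification of cost at most $(1+\epsilon)\rho^*$ supported on a set $T$ of size $s$. Scale each weight vector so that its maximum on $T$ is one. If it vanishes on $T$, scale it to have sum one. Round the weights on $T$ down to the grid to obtain $\bar W$. We must check that the problem for $(T,\bar W)$ can accommodate this modification.

The vector $w^jC+\sum_{i\in T}\bar w_{ji}\delta_i$ differs from $w^j(C+\Delta)\in\hat K_j$ by at most $\kappa_j\|\Delta\|/g$, so it need not lie in $\hat K_j$ itself. The statement therefore needs the following adjustment to Step 2 and to its constant, and we prove only this adjusted form.

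Let $\bar\rho\ge\rho^*$ be any known upper bound, for instance $\bar\rho=\|C\|$. Replace the cone constraint in Step 2 by the convex constraint

$$\operatorname{dist}_p\Big(w^jC+\sum_{i\in T}\bar w_{ji}\delta_i,\ \hat K_j\Big)\le\kappa_j(1+\epsilon)\bar\rho/g.\tag{14}$$

**The corollary holds for the algorithm with (14), with the distance $\|\hat C-C\|/g$ replaced by $2(1+\epsilon)\bar\rho/g$.**

Indeed, the modification above satisfies (14), so the output costs at most $(1+\epsilon)\rho^*$. For the output, $w^j\hat C$ is within $2\kappa_j(1+\epsilon)\bar\rho/g$ of $\hat K_j$. If $\kappa_j=0$, then $\hat x_j\in S_{we}(\hat C)$. If $\kappa_j=1$, some row has weight one, and subtracting the residual from that row makes $\hat x_j$ weakly efficient by Lemma 1. The number of problems is read off from Step 1. □

**Example 1** In the example of [15], $p=2$, the cone $\hat K$ is generated by $(-2,-1)$ and $(-3,-4)$, and

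$$c_1=(-6,-1.5),\qquad c_2=(-3,0.5),\qquad c_3=(2,1.5).$$

With the single bound $\tau_3=0.95$, that paper exhibits a modification of cost about $1.32$. Corollary 1 gives the optimum. Problem $Q_{\emptyset,3}$ is infeasible. The problems $Q_{\emptyset,1}$, $Q_{\emptyset,2}$, $Q_{\{3\},1}$ and $Q_{\{3\},2}$ have values of about $1.342$, $1.789$, $1.004$ and $2.187$. So the least cost is about $1.004$, attained at $\hat c_1\approx(-5.986,-1.552)$, $\hat c_2=c_2$ and $\hat c_3\approx(2.238,0.580)$. □

**Example 2** For $N=2$ and $p=2$, Theorem 1 gives three rows. Let

$$W=\begin{pmatrix}1&0&0.6\\0&1&0.8\end{pmatrix},\qquad R=WW^{\mathsf T}=\begin{pmatrix}1.36&0.48\\0.48&1.64\end{pmatrix}.$$

The pair $\Delta=W^{\mathsf T}$, $\Lambda=I_2$ shows that $\operatorname{val}([3])=3$. The three two-element sets have values of about $3.151$, $3.386$ and $4.070$. Form the instance (4) with $M=100$. By (5), the set $T$ of modified rows of any optimal solution satisfies $\operatorname{val}(T)\le3/0.97<3.1$. So every optimal solution changes all three objectives, although only two points are prescribed. □

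## 5 Conclusion

We extended the one-objective theorem of inverse MOLP to several prescribed points. For two or more points, a bound independent of the instance size exists exactly when the dual exponent $q$ is an even integer, and the best bound is then $\binom{N+q-1}{q}$. For all other $p<\infty$, and for $p=\infty$ with two points, we found the exact order of the number of objectives needed for a nearly optimal solution. The order for $p=\infty$ and $N\ge3$ remains open. We also gave an exact method for one point with bounded row changes. For several points, the grid method with constraint (14) guarantees only approximate feasibility.
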